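\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\alg}{\textsf{PROBE}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}

\title{To Make \alg{} Converge, Second-Order Stationarity Is Not Enough:\\
A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{zhang2026} introduced the \alg{} algorithm for bilevel optimization with a nonconvex lower level. Their main theorem asserts that its stationarity metric falls to $\cO(T^{-2/5})$ within $T$ iterations. We show that the theorem is false as stated. For two trigonometric polynomials that satisfy all of its hypotheses, the metric is bounded away from zero wherever it is defined. The original proof overlooks that its surrogate objective depends on a proximal anchor, which moves at every iteration. We then give a short proof of a corrected theorem, based on one Taylor expansion of a Lagrangian. If the upper-level values stay bounded, the claimed rate holds on average exactly when the cumulative drift of the surrogate is small. Under the local curvature condition that \citet{zhang2026} use for their corollary, the rate holds for their whole range of exponents, with no assumption on the drift.
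\end{abstract}

\section{Introduction}

Bilevel optimization (BLO) models learning tasks in which one optimization problem constrains another:
\begin{equation*}
\min_{x,y} f(x,y)\qquad\text{subject to}\quad y\in\operatorname*{arg\,min}_{y'} g(x,y').
\end{equation*}
When $g(x,\cdot)$ is nonconvex, the constraint is intractable in general. \citet{zhang2026} relax it by asking only that $y$ be a second-order stationary point (SOSP). Their algorithm, \alg, finds an approximate SOSP, adds a proximal term anchored there, and takes a hypergradient step for the regularized problem. Their main theorem (Theorem~1, restated formally in their Appendix~B) concerns a stationarity metric $\Pi$. For regularization of order $t^{-p}$ and step sizes of order $t^{-q}$, it claims that with high probability
\begin{equation}\label{eq:claim}
\min_{T/2\le t\le T}\Pi_t=\cO\big(T^{q-1}+T^{-2p}+T^{-4/5}\big),\qquad 0<p<\tfrac13,\quad 3p\le q<1.
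\end{equation}
The choice $(p,q)=(\frac15,\frac35)$ gives $\cO(T^{-2/5})$.

We do not prove \eqref{eq:claim} in its stated generality, because it is false. Consider, for $x,y\in\mathbb R$,
\begin{equation}\label{eq:example}
f(x,y)=\sin x+2\sin(y-x),\qquad g(x,y)=\tfrac12\big(1-\cos(y-x)\big)^2 .
\end{equation}
The lower-level minimizers are $y\in x+2\pi\mathbb Z$, so the true objective is $\sin x$. These minima are so flat that the proximal term dominates their curvature. The regularized problem therefore predicts that $y$ will hardly respond to a change in $x$. Its hypergradient is close to $\cos x-2$, which is never small.

Our contributions are as follows.
\begin{itemize}
\item \textbf{A Counterexample:} On \eqref{eq:example}, no algorithm can drive $\Pi$ to zero (Theorem~\ref{thm:false}). Any correct version of \eqref{eq:claim} needs a further hypothesis.
\item \textbf{A Corrected Theorem:} For runs with bounded upper-level values, we identify the term missing from \eqref{eq:claim} and prove matching upper and lower bounds. We also prove \eqref{eq:claim} itself, for all the stated $(p,q)$, when the lower-level Hessian is uniformly positive definite at the iterates (Theorem~\ref{thm:main}).
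\item \textbf{A Short Proof:} Both parts of Theorem~\ref{thm:main} follow from one lemma about a single iteration. Table~\ref{tab:compare} compares the argument with the original one, which is the only other analysis of \alg{} that we know. We quote only the standard guarantees for the two inner solvers.
\end{itemize}

\begin{table}[ht]
\centering
\caption{The four parts of the original argument and what replaces them.}\label{tab:compare}
\begin{tabular}{ll}
\toprule
\textbf{\citet{zhang2026}, Appendix B} & \textbf{This paper}\\
\midrule
$\mathcal A$: sensitivity of minimizer and adjoint to the regularization & not needed\\
$\mathcal B$: tracking recursion for the adjoint error & a norm bound\\
$\mathcal C$: smoothness and shift of the implicit objective & one Taylor expansion\\
$\mathcal D$: time-varying Lyapunov function & a sum of values of $f$\\
\bottomrule
\end{tabular}
\end{table}

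\section{Related Work}

\textbf{1) Bilevel Optimization:} For strongly convex lower levels, inexact hypergradient descent is analyzed by \citet{pedregosa2016} and \citet{ghadimi2018}, who solve the inner problems to increasing accuracy, and by \citet{ji2021}, who track warm-start errors. The original analysis of \alg{} uses tracking, whereas we follow the first approach. For nonconvex lower levels, the work closest to Theorem~\ref{thm:main}(b) is \citet{bolte2025}. Under a parametric Morse condition, they split the local minimizers into smooth branches and treat a warm-started scheme as an inexact gradient method. We borrow this viewpoint. \citet{arbel2022} make the dependence of the selected minimizer on the warm start explicit. \citet{chen2024} show that finding small hypergradients can be intractable without strong convexity, and \citet{wu2026} study flat minima, including quartic ones. In \eqref{eq:example} the true objective is easy, and the obstruction lies in the regularized metric.

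\textbf{2) Tools from Single-Level and Online Optimization:} The notion of an approximate SOSP is from \citet{nesterov2006}. Perturbed gradient descent is due to \citet{jin2017}, who also exploit local strong convexity. The use of a Lagrangian with an approximate multiplier to cancel first-order errors is the classical adjoint technique; see \citet{pierce2004}. Our drift term is a signed version of the variation term used in online BLO, for example by \citet{jia2026}. What we add is the counterexample and the application of these tools to \alg.

\section{The Second-Order Surrogate and Its Convergence Metric}

The assumption and definitions in this section are those of \citet{zhang2026}.

\begin{assumption}[Smoothness]\label{ass}
Both $f$ and $g$ are twice differentiable, $f$ is $\nu$-Lipschitz, $\nabla f$ and $\nabla g$ are $\ell$-Lipschitz, and $\nabla^2g$ is $\rho$-Lipschitz.
\end{assumption}

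\begin{definition}[Approximate SOSP]
A point $y$ is an $\epsilon$-SOSP at $x$ if $\|\nabla_yg(x,y)\|\le\epsilon$ and $\nabla^2_{yy}g(x,y)\succeq-\sqrt{\rho\epsilon}\,I$.
\end{definition}

A saddle point of $g(x,\cdot)$ is a critical point that is not a local minimum. It is strict if its Hessian has a negative eigenvalue. For $\lambda\ge0$, and wherever the inverse exists, write
\begin{equation*}
h_\lambda=\nabla_xf-\nabla^2_{xy}g\,\big[\nabla^2_{yy}g+\lambda I\big]^{-1}\nabla_yf .
\end{equation*}

\begin{definition}[Convergence Metric]\label{def:metric}
Let $y$ be an $\epsilon$-SOSP at $x$, let $\sigma>0$, and put $\mu=\sqrt{\rho\epsilon}+\sigma$. Let $w$ minimize $g(x,\cdot)+\frac\mu2\|\cdot-y\|^2$ over the open ball of radius $\sigma/\rho$ about the \emph{anchor} $y$. The metric is
\[
\Pi=\|h_\mu(x,w)\|^2+\epsilon .
\]
\end{definition}

The regularized function has a positive definite Hessian on this ball, so any critical point there is its unique minimizer. \citet{zhang2026} denote $w$, $f(x,w)$ and $h_\mu(x,w)$ by $y^*_\mu(x)$, $\Phi_\mu(x)$ and $\nabla\Phi_\mu(x)$, leaving the anchor out of the notation. They also suppose that all saddle points are strict. Our counterexample has this property, and our positive results do not need it.

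\section{The \alg{} Algorithm}

Fix $0<p<\frac13$ and $3p\le q<1$. The schedules in the formal statement of the original theorem are
\[
\sigma_t=\Theta((t+1)^{-p}),\qquad \alpha_t=\Theta((t+1)^{-q}),\qquad \epsilon_t=\sigma_t^4/\rho,\qquad \mu_t=\sigma_t+\sigma_t^2 .
\]
Starting from $x_0,y_0,v_0$, each iteration $t=0,\dots,T-1$ has three steps.

\textbf{1) Lower-Level Step:} Run perturbed gradient descent (PGD) on $g(x_t,\cdot)$ from $y_t$, for at most $K_t$ steps. PGD takes gradient steps of size $\beta$. When the gradient norm is at most $\varrho$ and the last $\Delta_K$ steps contain no perturbation, it stores the current point and adds uniform noise from a ball of radius $r$. If the value has not dropped by $\Delta_G$ after $\Delta_K$ further steps, it returns the stored point. Call the output $y_{t+1}$, and put $z_t=(x_t,y_{t+1})$.

\textbf{2) Adjoint Step:} Put $A_t=\nabla^2_{yy}g(z_t)+\mu_tI$. Obtain $v_{t+1}$ by $N_t$ conjugate gradient (CG) steps on $A_tv=\nabla_yf(z_t)$, started at $v_t$.

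\textbf{3) Upper-Level Step:} Put $d_t=\nabla_xf(z_t)-\nabla^2_{xy}g(z_t)v_{t+1}$ and $x_{t+1}=x_t-\alpha_td_t$.

\medskip
As in the original proof, $\Pi_t$ is the metric at $x_t$ with anchor $y_{t+1}$ and parameters $\epsilon_t,\sigma_t$. Iteration $t$ descends on the surrogate
\begin{equation}\label{eq:surrogate}
\Phi_t(x)=f\Big(x,\ \operatorname*{arg\,min}_{\|y-y_{t+1}\|\le\sigma_t/(4\rho)}\big\{g(x,y)+\tfrac{\mu_t}2\|y-y_{t+1}\|^2\big\}\Big).
\end{equation}
Lemma~\ref{lem:step} will show that, for large $t$, this is well defined at $x_t$ and $x_{t+1}$, and that the minimizer at $x_t$ is the one in Definition~\ref{def:metric}. The next iteration replaces $\Phi_t$ by $\Phi_{t+1}$, which may undo the descent. We measure this effect on the window $W=\{t:T/2\le t<T\}$ by the \emph{drift}
\[
D_T=\sum_{t:\ t,\,t+1\in W}\big[\Phi_{t+1}(x_{t+1})-\Phi_t(x_{t+1})\big].
\]

\section{Finite-Time Convergence Analysis of \alg}

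We begin with the two solver guarantees. As in the original paper, we take $\epsilon_t\le\ell^2/\rho$ and suppose that finite bounds $\Delta_t\ge g(x_t,y_t)-\inf_yg(x_t,y)$ are given. Let $n$ be the dimension of $y$.

\begin{lemma}[Inner Solvers]\label{lem:solvers}
\textup{(a) \citep[Theorem~3]{jin2017}.} Let $b\le1$ be a small enough absolute constant, and let $\chi=3\max\{\log\frac{n\ell\Delta_t}{b\epsilon_t^2\delta'},4\}$. Under Assumption~\ref{ass}, PGD with
\[
\beta=\frac b\ell,\quad \varrho=\frac{\sqrt b\,\epsilon_t}{\chi^2},\quad r=\frac\varrho\ell,\quad
\Delta_G=\frac b{\chi^3}\sqrt{\frac{\epsilon_t^3}\rho},\quad \Delta_K=\frac{\chi\ell}{b^2\sqrt{\rho\epsilon_t}}
\]
returns an $\epsilon_t$-SOSP within $K_t=\cO(\ell\Delta_t\chi^4/\epsilon_t^2)$ steps, with probability at least $1-\delta'$.

\textup{(b) \citep[Theorem~38.5]{trefethen1997}.} If $A\succ0$ has condition number at most $\kappa$, then $N$ steps of CG multiply the $A$-norm of the error by at most $2\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^N$. Hence they multiply its Euclidean norm by at most $2\sqrt\kappa\,e^{-2N/\sqrt\kappa}$.
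\end{lemma}

We use these PGD parameters with $\delta'=\delta/T$. For bounded $\Delta_t$, this is the original budget $K_t=\widetilde\Theta((t+1)^{8p})$. The event $\cE$ that all $T$ calls succeed has probability at least $1-\delta$. On $\cE$ we have $\sigma_tI\preceq A_t\preceq(\ell+\mu_t)I$.

The original statement leaves the constants in $N_t$ and $\alpha_t$ unspecified. We fix them as follows.
\begin{itemize}
\item $N_t=\widetilde\Theta((t+1)^{p/2})$ is large enough that CG multiplies the Euclidean error by at most $\min\{\frac12,\sigma_t^3\}$. By Lemma~\ref{lem:solvers}(b), this costs only a constant factor more steps than the original proof uses.
\item $\alpha_t\le c\sigma_t^3$ for large $t$, where $c=c(\nu,\ell,\rho)>0$ comes from Lemma~\ref{lem:step}. This is automatic if $q>3p$. If $q=3p$, the original proof also takes the constant small.
\end{itemize}

\begin{theorem}[Counterexample]\label{thm:false}
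The functions \eqref{eq:example} are bounded and satisfy Assumption~\ref{ass}. For every $x$, all saddle points of $g(x,\cdot)$ are strict and all local minima are global. Nevertheless, there is $\eta>0$ such that $\Pi\ge\eta$ for all $x,y,\epsilon,\sigma$ for which $\Pi$ is defined. In particular, \eqref{eq:claim} fails for every $(p,q)$ and every choice of constants.
\end{theorem}

The proof is in Appendix~\ref{app:example}. For the corrected theorem, put
\[
\overline\Pi_T=\frac1{|W|}\sum_{t\in W}\Pi_t,\qquad \cR_T=T^{q-1}+T^{-2p}.
\]
A minimum is at most an average, so $\overline\Pi_T=\cO(\cR_T)$ implies \eqref{eq:claim}.

\begin{theorem}[Corrected Convergence Theorem]\label{thm:main}
Let Assumption~\ref{ass} hold, choose the parameters as above, and fix $M>0$ and $\gamma\in(0,1]$. For large $T$, the following hold for every run in $\cE$ with $|f(z_t)|\le M$ on $W$.
\begin{itemize}
\item[\textup{(a)}] With no further assumption,
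\[
\overline\Pi_T+\cR_T=\Theta\big(T^{q-1}|D_T|+\cR_T\big).
\]
Thus $\overline\Pi_T=\cO(\cR_T)$ if and only if $|D_T|=\cO(1+T^{1-q-2p})$.
\item[\textup{(b)}] If $\nabla^2_{yy}g(z_t)\succeq\gamma I$ for all $t\in W$, then
\[
\min_{t\in W}\Pi_t\le\overline\Pi_T=\cO\big(T^{q-1}+T^{-2p}\big).
\]
For $(p,q)=(\frac15,\frac35)$, this is $\cO(T^{-2/5})$.
\end{itemize}
\end{theorem}

Implied constants, and the thresholds meant by ``large'', depend only on $\nu,\ell,\rho,M,\|v_0\|$, the schedules, and $\gamma$ where it is used. They do not depend on $t$, $T$, $\delta$ or the random draws.

\medskip
\noindent\textit{Proof Sketch.} The complete proof is in Appendix~\ref{app:proof}.
\begin{itemize}
\item \textbf{Step 1) Expanding a Lagrangian:} Attach the computed vector $v_{t+1}$ as a multiplier to the lower-level stationarity equation. The resulting Lagrangian equals $f$ at solutions of the equation, and its gradient is nearly $(d_t,0)$. So one step decreases $f$ along these solutions by about $\alpha_t\|d_t\|^2$.
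\item \textbf{Step 2) Summing:} For the regularized equation, the decreases telescope up to $D_T$, which gives (a). In (b) we use the unregularized equation. PGD cannot leave the current well, so the decreases telescope exactly.
\end{itemize}

We add two remarks. \textbf{First}, the original proof breaks where it telescopes. Its Parts $\mathcal A$ and $\mathcal C$ use $\Phi_{\mu_{t+1}}$ with anchor $y_{t+1}$. Its Part $\mathcal D$ cancels $\Phi_{\mu_{t+1}}(x_{t+1})$ against the same symbol from the next iteration, where the anchor is $y_{t+2}$. If the anchor made no difference, the drift would come only from the change in $\mu_t$, an effect that the original proof bounds by a summable sequence. Part (a) would then give \eqref{eq:claim}. On \eqref{eq:example}, however, Theorems~\ref{thm:false} and~\ref{thm:main}(a) force $|D_T|=\Omega(T^{1-q})$.

\textbf{Second}, both added hypotheses have counterparts in \citet{zhang2026}. Their Part $\mathcal D$ treats the objective values at the ends of the window as $\cO(1)$, and this is our only use of $M$. Their Corollary~1 assumes a positive lower bound on the Hessian at the lower-level minima.

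\section{Conclusion}

Smoothness and strict saddles do not make the metric of \alg{} converge, because moving the anchor can undo the progress of each step. One Lagrangian expansion quantifies this loss, and it also yields the claimed rate under local curvature. We do not claim that curvature is necessary. It remains to be seen whether an equally short proof covers manifolds of minimizers, as in the setting of \citet{arbel2022}.

\appendix
\section*{Appendix}

\section{Proof of Main Result}\label{app:proof}

We work on $\cE$. Let $v_t^\circ=A_t^{-1}\nabla_yf(z_t)$, so that $\|v_t^\circ\|\le\nu/\sigma_t$. CG at least halves the error, so $\|v_{t+1}\|\le\frac12\|v_t\|+\frac32\nu/\sigma_t$. By induction, $\|v_t\|\le\|v_0\|+3\nu\max_{j\le t}\sigma_j^{-1}=\cO(1/\sigma_t)$. Therefore
\begin{equation}\label{eq:cg}
\|v_{t+1}-v_t^\circ\|\le\sigma_t^3\|v_t-v_t^\circ\|=\cO(\sigma_t^2).
\end{equation}

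We treat two cases together:
\[
\text{(A)}\ \ (\lambda,m)=(\mu_t,\sigma_t);\qquad\quad
\text{(B)}\ \ (\lambda,m)=(0,\gamma),\ \text{ provided that }\nabla^2_{yy}g(z_t)\succeq\gamma I.
\]
In both cases, $A_t\succeq\nabla^2_{yy}g(z_t)+\lambda I\succeq mI$. Let $B_t$ be the closed ball of radius $R=m/(4\rho)$ about $y_{t+1}$, and put
\[
G(x,y)=\nabla_yg(x,y)+\lambda(y-y_{t+1}).
\]

\begin{lemma}[One Iteration]\label{lem:step}
There is $c=c(\nu,\ell,\rho)>0$ such that the following hold in either case, if $t$ is large and $\alpha_t\le cm^3$.
\begin{itemize}
\item[\textup{(i)}] $\nabla_yG\succeq\frac m2I$ on $\{x_t,x_{t+1}\}\times B_t$. The maps $G(x_t,\cdot)$ and $G(x_{t+1},\cdot)$ have unique zeros $w_t$ and $w_t^+$ in $B_t$, and both lie within $R/2$ of $y_{t+1}$.
\item[\textup{(ii)}] $\|h_\lambda(x_t,w_t)-d_t\|=\cO(\sigma_t)$.
\item[\textup{(iii)}] $\big|f(x_{t+1},w_t^+)-f(x_t,w_t)+\alpha_t\|d_t\|^2\big|\le\frac12\alpha_t\|d_t\|^2+\cO(\alpha_t\sigma_t^2)$.
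\end{itemize}
\end{lemma}

\begin{proof}
The letter $C$ denotes constants that depend only on $\nu,\ell,\rho$. For large $t$ we have $\sigma_t\le m\le1$, and \eqref{eq:cg} gives $\|v_{t+1}\|\le2\nu/m$. So the step length $s=\alpha_t\|d_t\|$ is at most $Ccm^2$. Also $\epsilon_t\le m^3\sigma_t/\rho$. For small $c$ and large $t$, it follows that $s\le R$ and $\epsilon_t+\ell s\le mR/4$.

(i) The points in question lie within $2R$ of $z_t$, so there $\nabla_yG\succeq(m-2\rho R)I=\frac m2I$. For $x\in\{x_t,x_{t+1}\}$, the map $G(x,\cdot)$ is thus the gradient of an $\frac m2$-strongly convex function on $B_t$. The minimizer $w$ of that function over $B_t$ satisfies $\langle G(x,w),y_{t+1}-w\rangle\ge0$. Strong convexity then gives
\[
\tfrac m2\|w-y_{t+1}\|\le\|G(x,y_{t+1})\|\le\epsilon_t+\ell\|x-x_t\|\le mR/4 .
\]
So $w$ is within $R/2$ of the center and is the unique zero. This display and the bound $\|G(x_{t+1},w_t)\|\le\ell s$ also give
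\begin{equation}\label{eq:dist}
\|w_t-y_{t+1}\|\le2\epsilon_t/m,\qquad \|w_t^+-w_t\|\le2\ell s/m .
\end{equation}

(ii) Define the Lagrangian
\[
\cL(x,y)=f(x,y)-\langle v_{t+1},G(x,y)\rangle .
\]
Its gradient is Lipschitz with constant $\ell+\rho\|v_{t+1}\|\le C/m$, and
\[
\nabla_x\cL(z_t)=d_t,\qquad \nabla_y\cL(z_t)=A_t(v_t^\circ-v_{t+1})+(\mu_t-\lambda)v_{t+1}.
\]
By \eqref{eq:cg}, the second vector is $\cO(\sigma_t^2)$ in case (A) and $\cO(\sigma_t)$ in case (B). In both cases it is $\cO(m\sigma_t)$. By \eqref{eq:dist}, moving from $z_t$ to $(x_t,w_t)$ changes $\nabla\cL$ by at most $C\epsilon_t/m^2\le Cm\sigma_t$. Hence
\begin{equation}\label{eq:key}
\nabla\cL(x_t,w_t)=(d_t,0)+\cO(m\sigma_t).
\end{equation}
Now $h_\lambda=\nabla_x\cL-\nabla^2_{xy}g\,[\nabla_yG]^{-1}\nabla_y\cL$, because the terms in $v_{t+1}$ cancel. At $(x_t,w_t)$, the matrix multiplying $\nabla_y\cL$ has norm at most $2\ell/m$. So \eqref{eq:key} gives (ii).

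(iii) We have $\cL=f$ at both $(x_t,w_t)$ and $(x_{t+1},w_t^+)$. The displacement between these points is $(-\alpha_td_t,\,w_t^+-w_t)$, which has norm at most $Cs/m$ by \eqref{eq:dist}. By Taylor's formula for $\cL$ and \eqref{eq:key}, the left side of (iii) is at most
\[
\cO(\sigma_ts)+Cs^2/m^3\le\cO(\alpha_t\sigma_t\|d_t\|)+Cc\,\alpha_t\|d_t\|^2 .
\]
By Young's inequality, the first term is at most $\frac14\alpha_t\|d_t\|^2+\cO(\alpha_t\sigma_t^2)$. Choose $c$ so that $Cc\le\frac14$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For large $T$ and $t\in W$ we have $\alpha_t\le c\sigma_t^3\le cm^3$, so Lemma~\ref{lem:step} applies. Put $S=\sum_{t\in W}\alpha_t\|d_t\|^2$. In case (A), $w_t$ is the minimizer in Definition~\ref{def:metric}. So (ii) gives $\Pi_t+\sigma_t^2=\Theta(\|d_t\|^2+\sigma_t^2)$, and averaging over $W$ yields
\begin{equation}\label{eq:avg}
\overline\Pi_T+T^{-2p}=\Theta\big(T^{q-1}S+T^{-2p}\big).
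\end{equation}
Next, in either case, sum (iii) over $W$. The first and last values of $f$ are taken within $2R$ of points $z_t$ with $t\in W$, so their absolute values are at most $M+2\nu R$. We obtain
\begin{equation}\label{eq:sum}
\Big|S-\sum_{t:\ t,\,t+1\in W}\big[f(x_{t+1},w_{t+1})-f(x_{t+1},w_t^+)\big]\Big|\le\frac S2+\cO\big(T^{1-q}\cR_T\big).
\end{equation}

\textbf{Part (a).} In case (A), $w_t$ and $w_t^+$ are the minimizers in \eqref{eq:surrogate}, so the sum in \eqref{eq:sum} is $D_T$. Thus $S\le2|D_T|$ and $|D_T|\le\frac32S$, each up to an additive $\cO(T^{1-q}\cR_T)$. Substituting in \eqref{eq:avg} proves (a).

\textbf{Part (b).} We claim that $w_{t+1}=w_t^+$ in case (B). Let $B'$ be the closed ball of radius $R/2$ about $w_t^+$. By (i), $y_{t+1}\in B'\subset B_t$, and $\frac\gamma2I\preceq\nabla^2_{yy}g(x_{t+1},\cdot)\preceq\ell I$ on $B'$. The next call to PGD starts at $y_{t+1}$, and neither kind of move takes it out of $B'$:
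\begin{itemize}
\item A gradient step multiplies $y-w_t^+$ by $I-\beta H$, where $H$ is an average of Hessians on $B'$. This matrix has norm at most $1$, since $\beta\le1/\ell$.
\item A perturbation starts where the gradient norm is at most $\varrho$, hence within $2\varrho/\gamma$ of $w_t^+$. It ends within $2\varrho/\gamma+r=\cO(\epsilon_{t+1})$ of $w_t^+$, which is at most $R/2$ for large $t$.
\end{itemize}
So $y_{t+2}\in B'$. Then $w_t^+$ is a zero of $\nabla_yg(x_{t+1},\cdot)$ in $B_{t+1}$, and uniqueness in (i) proves the claim. The sum in \eqref{eq:sum} therefore vanishes. Hence $S=\cO(T^{1-q}\cR_T)$, and \eqref{eq:avg} proves (b).
\end{proof}

The same estimates give the conclusion of Corollary~1 of \citet{zhang2026}.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}(b), let $w_t$ be the exact local minimizer of $g(x_t,\cdot)$ from case \textup{(B)}. The unregularized hypergradient satisfies $\min_{t\in W}\|h_0(x_t,w_t)\|^2=\cO(\cR_T)$.
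\end{corollary}

\begin{proof}
Combine Lemma~\ref{lem:step}(ii) in case (B) with $S=\cO(T^{1-q}\cR_T)$.
\end{proof}

\section{Details of the Counterexample}\label{app:example}

\begin{proof}[Proof of Theorem~\ref{thm:false}]
Both functions are trigonometric polynomials, so they and all their derivatives are bounded. Fix any valid constants $\nu,\ell,\rho$. Write $g(x,y)=\psi(y-x)$ with $\psi(u)=\frac12(1-\cos u)^2$. Then
\[
\psi'(u)=(1-\cos u)\sin u,\qquad \psi''(u)=(1-\cos u)(1+2\cos u).
\]
Modulo $2\pi$, the critical points are the global minimum $0$ and the strict saddle $\pi$, where $\psi''=-2$.

Let $x,y,\epsilon,\sigma,\mu,w$ be as in Definition~\ref{def:metric}, and put $\tau=|w-y|<\sigma/\rho$. The regularized function is no larger at $w$ than at $y$. Taylor's formula at $y$ therefore gives
\[
0\ge-\epsilon\tau+\tfrac\sigma2\tau^2-\tfrac\rho6\tau^3\ge-\epsilon\tau+\tfrac\rho3\tau^3 ,
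\]
so $\tau\le\sqrt{3\epsilon/\rho}$.

Let $\epsilon$ be small. The condition $|\psi'(y-x)|\le\epsilon$ puts $y-x$ near a multiple of $\pi$, and $\psi''(y-x)\ge-\sqrt{\rho\epsilon}$ excludes the odd multiples. By periodicity, we may assume that $y-x$ is near $0$. There $\psi'(u)\sim u^3/2$, so $y-x=\cO(\epsilon^{1/3})$. Hence $u=w-x$ is also $\cO(\epsilon^{1/3})$, and $\psi''(u)=\cO(\epsilon^{2/3})$. Since $\mu\ge\sqrt{\rho\epsilon}$, we get $\psi''(u)/\mu=\cO(\epsilon^{1/6})$. Consequently,
\[
h_\mu(x,w)=\cos x-2\cos u+\frac{\psi''(u)}{\psi''(u)+\mu}\,2\cos u=\cos x-2+\cO(\epsilon^{1/6}),
\]
uniformly in $x$, $y$ and $\sigma$. So there is $\epsilon_*>0$ such that $|h_\mu(x,w)|\ge\frac12$ whenever $\epsilon\le\epsilon_*$. For larger $\epsilon$ we have $\Pi\ge\epsilon>\epsilon_*$. Take $\eta=\min\{\frac14,\epsilon_*\}$.
\end{proof}

\section{Scope of the Corrected Guarantee}

\textbf{The curvature condition allows saddle points and multiple minima.} Suppose that the points $z_t$ stay in a fixed compact set, in which every exact SOSP has $\nabla^2_{yy}g\succ0$. Then both hypotheses of Theorem~\ref{thm:main}(b) hold on $\cE$ for large $T$. Indeed, $f$ is bounded on the set. If no suitable $\gamma$ existed, the set would contain a sequence of approximate SOSPs whose tolerances and smallest Hessian eigenvalues tend to zero. A limit point would be an exact SOSP with a singular Hessian.

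\textbf{Under curvature, the restriction $q\ge3p$ can be dropped.} The proof of part (b) uses case (A) only for the existence of $w_t$ and for Lemma~\ref{lem:step}(ii). These concern $x_t$ alone and need no bound on $\alpha_t$. So part (b) holds for all $p>0$ and $0\le q<1$, provided that $\alpha_t\le c\gamma^3$. Taking $(p,q)=(\frac12,0)$ gives the rate $\cO(1/T)$ in outer iterations, at the price of longer inner loops.

\end{document}
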